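\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\mvf}{\mathbf{MVF}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Lipschitz Measure Controls\\ and the Trajectories of Measure Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equivalence between \textsl{measure controls} and \textsl{measure vector fields} for Lipschitz control systems with compact control set, without convexity assumptions. Every field associated with the system is induced by a measure control. We characterize the systems for which continuous, or Lipschitz, fields are always induced by controls of the same regularity.

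Our main result is that, along trajectories, Lipschitz controls suffice for every system. On a bounded time interval, each solution of a Borel field associated with the system, with compactly supported and atomless initial datum, is a uniform limit of solutions generated by Lipschitz measure controls from the same datum. Each approximating Cauchy problem has a unique solution, and the velocity distributions converge as well. For a datum with an atom, this statement fails already for $\dot x=u$. For atomless data we also identify the closure of the trajectory set.

\medskip
\noindent\textbf{MSC~2020:} 34H05, 35Q93, 34A60, 49J45.
\end{abstract}

\section{Introduction}

A feedback for the control system $\dot x=\hat f(x,u)$ selects an input at each state. When the state is uncertain, or describes a population, it is natural to let the selection be random and depend on the whole distribution of states. This leads to the \textsl{measure controls} of~\cite{DMRP}, which extend relaxed controls~\cite{Warga}. They act through the measure differential equations $\dot\mu=V[\mu]$ of~\cite{Piccoli}, where the \textsl{measure vector field} $V$ assigns to $\mu$ a joint distribution of positions and velocities.

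Garavello, Gong and Piccoli proved that the two descriptions are equivalent~\cite[Theorem~3]{GGP}. If the velocity sets are convex, a field associated with the system coincides, on measures supported in a given ball, with the field induced by a measure control. They also obtained existence for $\WW$-continuous controls, a Lipschitz semigroup for $\WW$-Lipschitz controls, and a closure property for uniformly Lipschitz sequences. However, the control given by the equivalence theorem comes with no regularity, so these results need not apply to it. We ask how much of the equivalence survives when only regular controls are allowed.

Related questions have been studied in two settings. In the first, velocities are Borel fields subject to a pointwise constraint. The resulting curves of measures are described by the superposition principle~\cite{AC,JMQ}, and their relation with open-loop Lagrangian controls is analyzed in~\cite{CLOS}. In the second, the admissible fields are Lipschitz from the start. A relaxation theorem within that class is proved in~\cite{BF}, and approximate controllability by localized, otherwise unconstrained, Lipschitz fields is proved in~\cite{DMR}. The usual passage from the first setting to the second is mollification~\cite[Lemma~8.1.9]{AGS}, which changes the initial datum and in general violates the constraint. We know of no earlier result that preserves both for a general control system.

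Our results assume only that the control set is compact and $\hat f$ is Lipschitz. We first remove from the equivalence theorem the convexity and the restriction on supports (Theorem~\ref{thm:equiv}); this is a short application of Filippov's selection argument. We then determine exactly when the equivalence preserves continuity or Lipschitz continuity (Theorem~\ref{thm:criterion}). It fails to do so for systems as simple as $\dot x=u\sin x$.

The main result, Theorem~\ref{thm:main}, shows that this obstruction disappears along trajectories. Let $\mu$ solve $\dot\mu=V[\mu]$ on $[0,T]$, where $V$ is any Borel field associated with the system and $\mu_0$ is compactly supported and atomless. Then there are $\WW$-Lipschitz measure controls $\tilde u_k$, each generating a unique solution $\nu^k$ from $\mu_0$, such that
\[
\sup_{t\le T}W(\nu^k_t,\mu_t)+\int_0^T W\big(V^{\tilde u_k}[\nu^k_t],V[\mu_t]\big)\dd t\longrightarrow0 .
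\]
The curve $\mu$ may concentrate, split, or contain crossing streams, and the velocity sets may have any dimension, varying from point to point. The controls are autonomous, as in~\cite{GGP}, and in general randomized. No bound on their Lipschitz constants is claimed. If $\mu_0$ has an atom the statement fails for $\dot x=u$, but it holds again after an arbitrarily small change of the datum.

Section~\ref{sec:systems} fixes the notation, and Section~\ref{sec:equiv} treats the exact equivalence. In Section~\ref{sec:approx} we approximate trajectories by means of time-dependent feedbacks. In Section~\ref{sec:clock} we perturb these feedbacks so that time can be read from the measure. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:closure} its consequence for the closure of the trajectory set. The facts on measures that we use are collected in the Appendix.

\section{Control Systems}\label{sec:systems}

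We consider the system
\begin{equation}\label{eq:system}
\dot x=\hat f(x,u),\qquad x\in\R^n,\quad u\in U,
\end{equation}
under the following assumptions, which are in force throughout.
\begin{description}
\item[(H-1)] $(U,d_U)$ is a nonempty compact metric space.
\item[(H-2)] There is $L>0$ with $|\hat f(x,u)-\hat f(y,u')|\le L\big(|x-y|+d_U(u,u')\big)$ for all $x,y,u,u'$.
\end{description}
Put $f(x,u)=(x,\hat f(x,u))$, $F(x)=\hat f(x,U)$ and $G=f(\R^n\times U)$. The set $G$ is closed in $T\R^n=\R^n\times\R^n$. Products carry the sum metric, and $W$ is the $1$-Wasserstein distance. For $\sigma\in\PP(U)$ we write $\hat f(x,\sigma)=\int\hat f(x,u)\dd\sigma(u)$. Then (H-2) holds with $W(\sigma,\sigma')$ in place of $d_U(u,u')$.

\subsection{Measure Vector Fields and Measure Controls}

\begin{definition}
A measure vector field ($\mvf$) \textbf{associated with}~\eqref{eq:system} is a map $V\colon\PP(\R^n)\to\PP(T\R^n)$ such that $V[\mu]$ has first marginal $\mu$ and is supported in $G$. A \textbf{measure control} is a map $\tilde u\colon\PP(\R^n)\to\PP(\R^n\times U)$ such that $\tilde u[\mu]$ has first marginal $\mu$. It induces the field $V^{\tilde u}[\mu]=f_\#\tilde u[\mu]$.
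\end{definition}

A curve $t\mapsto\mu_t\in\PP(\R^n)$ is a \textbf{solution} of $\dot\mu=V[\mu]$ if, for all $t$ and all $g\in C_c^\infty(\R^n)$,
\[
\int g\dd\mu_t-\int g\dd\mu_0=\int_0^t\!\!\int\nabla g(x)\cdot v\dd V[\mu_s](x,v)\dd s .
\]
Let $A$ be a field or a measure control, and let $\WW$ be the pseudo distance recalled in the Appendix. We call $A$ \textbf{$\WW$-continuous} if $\WW(A[\mu_k],A[\mu])\to0$ whenever $W(\mu_k,\mu)\to0$ in $\PP_c(\R^n)$. We call it \textbf{$\WW$-Lipschitz} if $\WW(A[\mu],A[\nu])\le C\,W(\mu,\nu)$ on $\PP_c(\R^n)$ for some $C$. The term \textbf{Borel} refers to the narrow topologies.

\subsection{Feedbacks and Admissible Pairs}

A \textbf{feedback} is a Borel map $\kappa\colon[0,T]\times\R^n\to\PP(U)$ that is Lipschitz in $x$, uniformly in $t$. A \textbf{Lipschitz feedback} is Lipschitz in $(t,x)$. A map is \textbf{piecewise Lipschitz} if it is Lipschitz on each time interval of a finite partition.

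The field $b_t(x)=\hat f(x,\kappa_t(x))$ generates a flow of bi-Lipschitz homeomorphisms. The \textbf{trajectory} of $\kappa$ from $\nu_0\in\PP_c(\R^n)$ is the image $\nu_t$ of $\nu_0$ under this flow. It is atomless if $\nu_0$ is. It solves $\partial_t\nu+\dive(b\nu)=0$, whose solutions are unique both forward and backward in time.

Let $\nu,\nu'$ be the trajectories of $\kappa,\kappa'$ from the same datum, and put $\Delta(t)=\sup_xW(\kappa_t(x),\kappa_t'(x))$. Gronwall's lemma, applied to the two flows, gives
\begin{equation}\label{eq:stab}
W(\nu_t,\nu'_t)\le C\int_0^t\Delta,\qquad
W(\nu_t\otimes\kappa_t,\nu_t'\otimes\kappa_t')\le \Delta(t)+C\int_0^t\Delta .
\end{equation}
Here $C$ depends only on $L$, $T$ and the Lipschitz constant of $\kappa$ in $x$.

\begin{definition}
An \textbf{admissible pair} $(\mu,\omega)$ consists of a narrowly continuous curve $\mu\colon[0,T]\to\PP(\R^n)$ with $\mu_0\in\PP_c(\R^n)$, and a Borel map $\omega\colon[0,T]\times\R^n\to\PP(U)$, such that
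\[
\partial_t\mu+\dive\big(\hat f(x,\omega_t(x))\,\mu\big)=0
\]
in the sense of distributions.
\end{definition}

Since $\hat f$ grows at most linearly, Theorem~\ref{thm:superposition} applies to every admissible pair. In particular, the measures $\mu_t$ are supported in a fixed ball and $t\mapsto\mu_t$ is Lipschitz, with bounds depending only on $f$, $T$ and $\spt\mu_0$.

\section{Equivalence of $\mvf$ and Measure Controls}\label{sec:equiv}

In this section we study the exact identity $V=V^{\tilde u}$, first without and then with regularity requirements.

\begin{theorem}\label{thm:equiv}
For every $\mvf$ $V$ associated with~\eqref{eq:system} there is a measure control $\tilde u$ with $V^{\tilde u}=V$ on all of $\PP(\R^n)$. If $V$ is Borel, then $\tilde u$ can be chosen Borel.
\end{theorem}

\begin{proof}
For $(x,v)\in G$, the set $\Phi(x,v)=\{u:\hat f(x,u)=v\}$ is nonempty and compact. If $K\subset U$ is closed, the set where $\Phi$ meets $K$ is the closed set $f(\R^n\times K)$. Hence $\Phi$ has a Borel selection $s$, by the Kuratowski--Ryll-Nardzewski theorem. Let $\tilde u[\mu]$ be the image of $V[\mu]$ under $(x,v)\mapsto(x,s(x,v))$.
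\end{proof}

\begin{remark}\label{rem:admissible}
Let $V$ be Borel, and let $\mu$ be a solution with $\mu_0\in\PP_c(\R^n)$. Disintegrating $\tilde u[\mu_t]\dd t$ gives an admissible pair $(\mu,\omega)$ with $f_\#(\mu_t\otimes\omega_t)=V[\mu_t]$ for a.e.\ $t$.
\end{remark}

A \textbf{random inverse} of $f$ is a map $\sigma\colon G\to\PP(U)$ with $\sigma_z(\Phi(z))=1$ for all $z\in G$. Continuous random inverses are the kernels of Milyutin's regular averaging operators; see~\cite{Ditor}.

\begin{theorem}\label{thm:criterion}
The following are equivalent.
\begin{enumerate}
\item Every $\WW$-Lipschitz $\mvf$ associated with~\eqref{eq:system} is induced by a $\WW$-Lipschitz measure control.
\item The map $f$ has a Lipschitz random inverse.
\end{enumerate}
The same holds with ``continuous'' in place of ``Lipschitz'' throughout.
\end{theorem}

\begin{proof}
\textbf{Step 1: sufficiency.}
Put $\tilde u[\mu]=\int\delta_x\otimes\sigma_{(x,v)}\dd V[\mu](x,v)$, so that $V^{\tilde u}=V$. Let $\gamma$ be a plan between $V[\mu]$ and $V[\nu]$ that is optimal on the base. Coupling $\sigma_z$ and $\sigma_{z'}$ optimally gives
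\[
\WW(\tilde u[\mu],\tilde u[\nu])\le\int W(\sigma_z,\sigma_{z'})\dd\gamma(z,z').
\]
The infimum over $\gamma$ of $\int|z-z'|\dd\gamma$ is $W(\mu,\nu)+\WW(V[\mu],V[\nu])$. This settles the Lipschitz case. If $\sigma$ is continuous, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that $W(\sigma_z,\sigma_{z'})\le\varepsilon+C_\varepsilon|z-z'|$ for $z$ in the compact set $\spt V[\mu]$ and $z'\in G$. This settles the continuous case.

\textbf{Step 2: a random projection.}
We construct a Lipschitz map $\pi\colon T\R^n\to\PP_c(\R^n)$ such that $\pi_{(x,v)}(F(x))=1$, and $\pi_{(x,v)}=\delta_v$ on $G$. This is a fiberwise version of the random projections of~\cite{LN,AP}.

Let $\rho$ be the distance from $G$. By Whitney's construction~\cite[Chapter~VI]{Stein}, the complement of $G$ has a locally finite smooth partition of unity $\{\varphi_i\}$ of bounded multiplicity with $|\nabla\varphi_i|\le C/\rho$. Moreover, there are points $f(x_i,u_i)\in G$ with $|z-f(x_i,u_i)|\le C\rho(z)$ on $\spt\varphi_i$. For $z=(x,v)\notin G$ put $\pi_z=\sum_i\varphi_i(z)\delta_{\hat f(x,u_i)}$. If $g$ is $1$-Lipschitz, then
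\[
\int g\dd\pi_z-g(v)=\sum_i\varphi_i(z)\big[g(\hat f(x,u_i))-g(v)\big].
\]
Each bracket is uniformly Lipschitz and is $O(\rho)$ on $\spt\varphi_i$. So the left side is $O(\rho)$, has bounded gradient off $G$, and vanishes on $G$. It is therefore Lipschitz, uniformly in $g$. By duality, $\pi$ is Lipschitz.

\textbf{Step 3: necessity.}
Fix $u_0\in U$ and $a\in\R^n$ with $|a|=L\diam U+3$. For $\mu\in\PP_c(\R^n)$ with mean $\bar x(\mu)$, define
\[
V[\mu]=\mu\otimes\pi_{(x,v(x,\mu))},\qquad v(x,\mu)=\hat f(x,u_0)+2(\bar x(\mu)-x)-a .
\]
For all other $\mu$ put $V[\mu]=f(\cdot,u_0)_\#\mu$. This field is associated with~\eqref{eq:system} and is $\WW$-Lipschitz. Suppose that $V=V^{\tilde u}$.

For $z=(x,v)\in G$ put $y(z)=x+a+v-\hat f(x,u_0)$ and $\mu_z=\frac12(\delta_x+\delta_{y(z)})$. Then $|y(z)-x|\ge3$ and $v(x,\mu_z)=v$. Hence the conditional law $\sigma_z$ of $\tilde u[\mu_z]$ at $x$ is concentrated on $\Phi(z)$. If $(L+1)|z-z'|\le1$, the only optimal plan between $\mu_z$ and $\mu_{z'}$ pairs $x$ with $x'$ and $y(z)$ with $y(z')$. Thus
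\[
W(\sigma_z,\sigma_{z'})\le2\,\WW(\tilde u[\mu_z],\tilde u[\mu_{z'}]),\qquad W(\mu_z,\mu_{z'})\le(L+1)|z-z'| .
\]
Since also $W(\sigma_z,\sigma_{z'})\le\diam U$ for all $z,z'$, the map $\sigma$ is Lipschitz, or continuous, if $\tilde u$ is.
\end{proof}

\begin{remark}
Take $n=1$, $U=[-1,1]$ and $\hat f(x,u)=u\sin x$, so that the velocity sets are convex. The field $V[\mu]=(\id,|\sin|)_\#\mu$ is $\WW$-Lipschitz. Any control inducing it satisfies $\tilde u[\delta_x]=\delta_{(x,\operatorname{sign}x)}$ for $0<|x|<\pi$, and so is not $\WW$-continuous.
\end{remark}

\section{Approximation by Time-Dependent Feedbacks}\label{sec:approx}

In this section we show that Lipschitz feedbacks can follow any admissible pair. We begin with constant velocities that may be slightly perturbed in every direction. The proof combines mollification, as in~\cite[Lemma~8.1.9]{AGS}, with a cell-by-cell rearrangement in the spirit of~\cite{Knothe,DMR}. We write $|\lambda|$ for the mass of $\lambda$.

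\begin{lemma}\label{lem:flat}
Let $m\ge1$ and $v_1,\dots,v_N\in\R^m$. Let $\lambda^1,\dots,\lambda^N$ be finite positive measures with compact support in $\R^m$, and assume that the first marginal of $\lambda=\sum_i\lambda^i$ is atomless. For all $\tau,\varepsilon>0$ there are piecewise Lipschitz maps $w_i\ge0$ and $\zeta$ on $[0,\tau]\times\R^m$, with $\sum_iw_i=1$ and $|\zeta|\le\varepsilon$, such that the image $\lambda_t$ of $\lambda$ under the flow of $\sum_iw_iv_i+\zeta$ satisfies
\begin{equation}\label{eq:flat}
W\Big(\lambda_\tau,\sum_i(\id+\tau v_i)_\#\lambda^i\Big)\le\varepsilon,\qquad
\int_0^\tau\sum_i\Big|\int w_i\dd\lambda_t-|\lambda^i|\Big|\dd t\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Take $s\in(0,\tau)$ small and $h=\varepsilon s/\sqrt m$. Choose a grid of open cubes $Q$ of side $h$ whose faces are $\lambda$-null. We consider only the finitely many cubes of positive mass, with centers $c_Q$. Let $\rho$ be a smooth probability density supported in $B(0,h/4)$.

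\textbf{Step 1: the interval $[s,\tau]$.}
Define
\[
\varrho_i(t,y)=\sum_Q\lambda^i(Q)\,\rho\big(y-c_Q-sv_1-(t-s)v_i\big),\qquad\varrho=\sum_i\varrho_i .
\]
For $\beta>0$ put $\zeta=0$ and
\[
w_1=\frac{\varrho_1+\beta}{\varrho+\beta},\qquad w_i=\frac{\varrho_i}{\varrho+\beta}\quad(i\ge2).
\]
These functions are smooth and Lipschitz, and $\varrho+\beta$ solves the continuity equation for the field $\sum_iw_iv_i$. Therefore the image $\hat\varrho(t)$ of $\varrho(s)$ under the flow satisfies $\hat\varrho(t)\le\varrho(t)+\beta$.

The densities $\hat\varrho(t)$ and $\varrho(t)$ have the same mass and are supported in a ball $B$ independent of $\beta$. Hence $\|\hat\varrho(t)-\varrho(t)\|_{L^1}\le2\beta|B|$. Moreover $|w_i\varrho-\varrho_i|\le\beta$, and
\[
W\Big(\varrho(\tau),\sum_i(\id+\tau v_i)_\#\lambda^i\Big)\le|\lambda|\big(\varepsilon s+2s\max_i|v_i|\big).
\]
The interval $[0,s]$ contributes at most $2s|\lambda|$ to the integral in~\eqref{eq:flat}. We can thus fix $s$, and then $\beta$, so that both bounds in~\eqref{eq:flat} would hold with $\varepsilon/2$ if $\lambda_s$ were equal to $\varrho(s)$. The $w_i$ are now fixed Lipschitz functions, so it suffices to make $W(\lambda_s,\varrho(s))$ arbitrarily small.

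\textbf{Step 2: the interval $[0,s]$.}
Take $w_1=1$ and work in the frame moving with velocity $v_1$. We must find $\zeta$ whose flow carries $\lambda$ arbitrarily close to $\sum_Q\lambda(Q)\rho(\cdot-c_Q)$.

For each $Q$, choose a closed concentric cube $Q'\subset Q$ containing $B(c_Q,h/4)$ and nearly all the mass of $Q$. Approximate $\rho(\cdot-c_Q)$ by the uniform measure on points $y^1,\dots,y^J\in Q'$, listed by nondecreasing first coordinate. By assumption, hyperplanes $\{y_1=\text{const}\}$ cut $Q$ into $J$ consecutive slices of equal mass. Linear interpolation near these hyperplanes gives a Lipschitz map $S_Q\colon\R\to Q'$ with nondecreasing first component, such that $S_Q(y_1)=y^j$ on the $j$-th slice outside a set of arbitrarily small mass. For $0<c<1$ put
\[
Y_t(y)=y+\frac{ct}{s}\big(S_Q(y_1)-y\big),\qquad y\in Q',\quad 0\le t\le s .
\]
Then $Y_t(Q')\subset Q'$. The first component of $Y_t$ depends only on $y_1$ and has slope at least $1-c$. Also,
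\[
(1-c)|y-y'|\le|Y_t(y)-Y_t(y')|+\lip(S_Q)|y_1-y_1'| .
\]
So $(t,y)\mapsto(t,Y_t(y))$ is bi-Lipschitz, and the relation $\zeta(t,Y_t(y))=\partial_tY_t(y)$ defines a Lipschitz function on its image. It is bounded by $\sqrt m\,h/s=\varepsilon$.

The cubes $Q'$ are disjoint and compact, so $\zeta$ has a Lipschitz extension to $[0,s]\times\R^m$ with the same bound. Its flow coincides with $Y_t$ on each $Q'$, and it moves the exceptional mass by a bounded amount. Taking the approximations fine enough and $c$ close to $1$ concludes the proof.
\end{proof}

The next lemma realizes one Euler step for the system~\eqref{eq:system}. The essential point is that the step size does not depend on the measure, however concentrated it is.

\begin{lemma}\label{lem:step}
For each $R>0$ there is $C>0$, and for each $\eta\in(0,1/2)$ there is $\tau_0>0$, with the following property. Let $0<\tau\le\tau_0$ and $\sigma_1,\dots,\sigma_N\in\PP(U)$. Let $\nu_0=\sum_{i=1}^N\nu^i$ be an atomless probability measure supported in $\bar B(0,R)$, with $\nu^i\ge0$. Then there is a piecewise Lipschitz feedback $\kappa$ on $[0,\tau]$ whose trajectory from $\nu_0$ satisfies
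\begin{align}
W\Big(\nu_\tau,\sum_i\big(\id+\tau\hat f(\cdot,\sigma_i)\big)_\#\nu^i\Big)&\le C\eta\tau,\label{eq:stepa}\\
\int_0^\tau W\Big(\nu_t\otimes\kappa_t,\sum_i\nu^i\otimes\sigma_i\Big)\dd t&\le C\eta\tau .\label{eq:stepb}
\end{align}
\end{lemma}

\begin{proof}
Let $M\ge1$ bound $|\hat f|$ on $\bar B(0,R+1)\times U$. Constants $C$ depend only on $n$, $L$, $M$ and $\diam U$.

\textbf{Step 1: exact control of some coordinates.}
Fix $x_0\in\bar B(0,R)$. Let $H$ be the linear space parallel to the affine hull of $F(x_0)$, and let $m=\dim H$. Denote by $p_0$ and $q$ the orthogonal projections onto $H$ and $H^\perp$. Choose $u_0,\dots,u_m\in U$ such that the vectors $\hat f(x_0,u_j)$ are affinely independent, and let $\bar\sigma$ be the uniform measure on these controls.

We claim that there is $r=r(x_0)\in(0,\eta^2]$ with the following property. Let $p\colon\R^n\to H$ be linear with $\|p-p_0\|\le r$. For $|x-x_0|\le2r$, $\sigma\in\PP(U)$ and $\zeta\in H$ with $|\zeta|\le r$, the equation
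\begin{equation}\label{eq:correction}
p\hat f\Big(x,(1-\eta)\sigma+\eta\sum_ja_j\delta_{u_j}\Big)=p\hat f\big(x_0,(1-\eta)\sigma+\eta\bar\sigma\big)+\zeta
\end{equation}
is solved by a probability vector $(a_j)$ that is Lipschitz in $(x,\sigma,\zeta)$.

Indeed, \eqref{eq:correction} says that the $a_j$ are the barycentric coordinates, with respect to the points $p\hat f(x,u_j)$, of
\[
p\hat f(x_0,\bar\sigma)+\eta^{-1}\big[\zeta+(1-\eta)\,p\big(\hat f(x_0,\sigma)-\hat f(x,\sigma)\big)\big].
\]
As $r\to0$, the vertices tend to those of a nondegenerate simplex in $H$, and this point tends to its barycenter, uniformly in all the variables. This proves the claim.

\textbf{Step 2: separation of the mass.}
Cover $\bar B(0,R)$ by finitely many balls $B(x_0,r(x_0))$. Let $\ell$ be their least radius divided by $\sqrt n$, and put $\tau_0=\eta\ell/M$. To each cube of side $\ell$ that meets $\bar B(0,R)$ we can assign one of these centers $x_0$ so that the cube lies in $\bar B(x_0,2r(x_0))$.

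Take a grid of side $\ell$ and discard the mass within $2M\tau$ of its faces. Averaging over translations of the grid shows that we can discard at most $4n\eta$. Whatever the control, the remaining mass stays in its cube during $[0,\tau]$, at distance at least $M\tau$ from the faces.

Fix a cube, with its data $x_0,r,H,q$. The vector $\bar v=q\hat f(x_0,u)$ does not depend on $u$, and
\begin{equation}\label{eq:transversal}
|q\hat f(x,u)-\bar v|\le2L\eta^2\qquad\text{for $x$ in the cube and $u\in U$.}
\end{equation}
If $H^\perp\ne\{0\}$, take a grid of side $\eta\tau$ in $H^\perp$ and discard the points $x$ for which $qx$ is within $4L\eta^2\tau$ of its faces. For a suitable translation, we lose a fraction at most $8nL\eta$ of the mass in the cube. The rest splits into finitely many pieces $E$ of positive mass, one for each occupied cell of this grid. If $H^\perp=\{0\}$, there is at most one piece.

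By~\eqref{eq:transversal}, along any motion starting in $E$ the point $qx(t)-t\bar v$ stays in its cell, at distance at least $2L\eta^2\tau$ from the faces. Hence there are pairwise disjoint compact sets $\mathcal T_E\subset[0,\tau]\times\R^n$, each lying over the interior of its cube, which contain the graphs of all motions starting in the respective pieces. It suffices to define $\kappa$ on each $\mathcal T_E$ by a formula that is piecewise Lipschitz over the cube. Lipschitz cut-offs with disjoint supports then interpolate these formulas with a fixed Dirac mass.

\textbf{Step 3: the feedback on a piece.}
Suppose $m\ge1$, and identify $H$ with $\R^m$. Since $\nu_0$ is atomless, Fubini's theorem gives
\[
(\nu_0\otimes\nu_0)\{(x,x'):e\cdot x=e\cdot x'\}=0\qquad\text{for a.e. }e\in\R^n .
\]
We can therefore choose $p$ with $\|p-p_0\|\le r$ such that $p_\#\nu_0$ has an atomless first marginal. Apply Lemma~\ref{lem:flat} with
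\[
\lambda^i=p_\#(\nu^i|_E),\qquad v_i=p\hat f\big(x_0,(1-\eta)\sigma_i+\eta\bar\sigma\big),\qquad\varepsilon=\min\{r,\eta\tau\nu_0(E)\}.
\]
On $\mathcal T_E$ define
\[
\kappa_t(x)=(1-\eta)\sigma+\eta\sum_ja_j\delta_{u_j},\qquad\sigma=\sum_iw_i(t,px)\,\sigma_i,
\]
where $(a_j)$ solves~\eqref{eq:correction} with $\zeta=\zeta(t,px)$. Then $p\hat f(x,\kappa_t(x))$ equals $\sum_iw_iv_i+\zeta$, evaluated at $(t,px)$. Thus the image $\nu^E_t$ of $\nu_0|_E$ under the flow satisfies $p_\#\nu^E_t=\lambda_t$ exactly.

If $m=0$, put $p=0$ and take for $\kappa$ the constant $\sum_i\nu^i(E)\sigma_i/\nu_0(E)$.

\textbf{Step 4: the estimates.}
Let $\hat\nu^E=\sum_i(\id+\tau\hat f(\cdot,\sigma_i))_\#(\nu^i|_E)$. On the cube we have $|p\hat f(x,\sigma_i)-v_i|\le C\eta$, so~\eqref{eq:flat} gives
\[
W(p_\#\nu^E_\tau,p_\#\hat\nu^E)\le C\eta\tau\,\nu_0(E).
\]
For $m=0$ this is trivial. By~\eqref{eq:transversal}, both $q_\#\nu^E_\tau$ and $q_\#\hat\nu^E$ are concentrated on one set of diameter $C\eta\tau$. Moreover $|x|\le2(|px|+|qx|)$, because $\|p-p_0\|\le1/2$. Lifting an optimal plan between the $p$-projections yields $W(\nu^E_\tau,\hat\nu^E)\le C\eta\tau\nu_0(E)$. The discarded mass is at most $C\eta$, and it moves by at most $M\tau$ in both evolutions. Summing over the pieces proves~\eqref{eq:stepa}.

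The measures $\nu^E_t\otimes\kappa_t$ and $\sum_i(\nu^i|_E)\otimes\sigma_i$ lie over a cube of diameter at most $\eta$. Their marginals on $U$ coincide if $m=0$. Otherwise they differ in total variation by at most
\[
2\eta\,\nu_0(E)+\sum_i\Big|\int w_i\dd\lambda_t-\nu^i(E)\Big| .
\]
By~\eqref{eq:flat}, the piece contributes at most $C\eta\tau\nu_0(E)$ to~\eqref{eq:stepb}. The discarded mass contributes at most $C\eta\tau$.
\end{proof}

\begin{prop}\label{prop:time}
Let $(\mu,\omega)$ be an admissible pair, let $\nu_0\in\PP_c(\R^n)$ be atomless, and let $\varepsilon>0$. There is a Lipschitz feedback $\kappa$ whose trajectory from $\nu_0$ satisfies
\begin{align*}
\sup_{t\le T}W(\nu_t,\mu_t)&\le e^{LT}W(\nu_0,\mu_0)+\varepsilon,\\
\int_0^TW(\nu_t\otimes\kappa_t,\mu_t\otimes\omega_t)\dd t&\le Te^{LT}W(\nu_0,\mu_0)+\varepsilon .
\end{align*}
\end{prop}

\begin{proof}
Choose $R$ so that all motions starting in $\spt\mu_0\cup\spt\nu_0$ remain in $\bar B(0,R)$ up to time $T$. Fix $\eta\in(0,1/2)$. The constants $C$ below do not depend on $\eta$.

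Let $\mathbf P$ be the measure on paths given by Theorem~\ref{thm:superposition}. To a path $y$ we associate the control $\sigma^y(t)=\omega_t(y(t))$. The metric space $L^1(0,T;\PP(U))$ is bounded and separable, and step functions on dyadic partitions of $[0,T]$ are dense in it. Hence there are a finite Borel partition $\Omega_1,\dots,\Omega_N$ of the paths and such step functions $\sigma_1,\dots,\sigma_N$ for which
\[
\int_0^Te(t)\dd t\le\eta,\qquad e(t):=\sum_i\int_{\Omega_i}W(\sigma^y(t),\sigma_i(t))\dd\mathbf P(y).
\]
Let $\mu^i_t$ be the image of $\mathbf P|_{\Omega_i}$ under evaluation at time $t$. Take a dyadic step $\tau\le\min\{\tau_0,\eta\}$ such that each $\sigma_i$ is constant on every interval $I_k=[k\tau,(k+1)\tau)$.

We construct $\kappa$ on the successive intervals $I_k$, together with decompositions $\nu_{k\tau}=\sum_i\nu^i_k$ satisfying $|\nu^i_k|=\mathbf P(\Omega_i)$. Put $D_k=\sum_iW(\nu^i_k,\mu^i_{k\tau})$. By~\eqref{eq:split}, we can start with $D_0=W(\nu_0,\mu_0)$.

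The measure $\nu_{k\tau}$ is atomless, so Lemma~\ref{lem:step} defines $\kappa$ on $I_k$. Write $\Psi_i=\id+\tau\hat f(\cdot,\sigma_i(k\tau))$. By~\eqref{eq:stepa} and~\eqref{eq:split}, we can decompose $\nu_{(k+1)\tau}$ so that
\[
\sum_iW\big(\nu^i_{k+1},(\Psi_i)_\#\nu^i_k\big)\le C\eta\tau .
\]
Each $\Psi_i$ is $(1+L\tau)$-Lipschitz. Integrating the equation of the paths gives
\[
\sum_iW\big((\Psi_i)_\#\mu^i_{k\tau},\mu^i_{(k+1)\tau}\big)\le C\tau^2+L\int_{I_k}e .
\]
Therefore $D_{k+1}\le(1+L\tau)D_k+C\eta\tau+L\int_{I_k}e$, and so $D_k\le e^{LT}D_0+C\eta$.

For $t\in I_k$ we have $W(\nu_t,\mu_t)\le D_k+C\tau$. Since $\mu_t\otimes\omega_t=\int\delta_{y(t)}\otimes\sigma^y(t)\dd\mathbf P$, we also have
\[
W\Big(\sum_i\nu^i_k\otimes\sigma_i(t),\,\mu_t\otimes\omega_t\Big)\le D_k+C\tau+e(t).
\]
Together with~\eqref{eq:stepb}, these bounds give both conclusions with $C\eta$ in place of $\varepsilon$.

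The feedback obtained is piecewise Lipschitz. Linear interpolation in time, on short intervals around its finitely many switching times, makes it Lipschitz. By~\eqref{eq:stab}, this changes both estimates by an arbitrarily small amount.
\end{proof}

\section{Elimination of the Time Variable}\label{sec:clock}

A measure control sees the current measure but not the time. We show that, after a small perturbation, time is a Lipschitz function of the measure along the trajectory, unless the control has no effect on it. The argument is one of general position, in the spirit of Whitney's embedding theorem. Define the open set
\[
O=\{x\in\R^n: F(x)\text{ contains more than one point}\}.
\]

\begin{prop}\label{prop:clock}
Let $\nu$ be the trajectory of a Lipschitz feedback $\kappa$ from an atomless $\nu_0\in\PP_c(\R^n)$. Assume that $\nu_t(O)>0$ for some $t\in[0,T]$. Then there are Lipschitz feedbacks, arbitrarily close to $\kappa$ in the uniform distance, whose trajectories $\nu'$ from $\nu_0$ satisfy
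\begin{equation}\label{eq:bilip}
|t-s|\le\Lambda\,W(\nu'_s,\nu'_t)\qquad\text{for all }s,t\in[0,T],
\end{equation}
with a constant $\Lambda$ depending on the feedback.
\end{prop}

\begin{proof}
Let $b_r(x)=\hat f(x,\kappa_r(x))$. For $0\le s\le t\le T$ and $g\in C_c^\infty(\R^n)$, put
\[
A(s,t;g)=\int_0^1\Big[\int\nabla g\cdot b_r\dd\nu_r\Big]_{r=s+\vartheta(t-s)}\dd\vartheta .
\]
This function is Lipschitz in $(s,t)$, and $(t-s)A(s,t;g)=\int g\dd(\nu_t-\nu_s)$. Call $(s,t)$ \emph{degenerate} if $A(s,t;g)=0$ for every $g$. The degenerate pairs form a compact set $Z$, and those with $s<t$ are exactly the pairs with $\nu_s=\nu_t$.

If $Z$ is empty, compactness gives finitely many $g$ for which $\max_g|A(s,t;g)|$ is bounded below by a positive constant. This implies~\eqref{eq:bilip}. We must therefore remove all degenerate pairs.

\textbf{Step 1: the control acts at each degenerate pair.}
Let $(s_0,t_0)\in Z$. We claim that $\nu_{r_0}(O)>0$ for some $r_0$, where $r_0\in(s_0,t_0)$ if $s_0<t_0$, and $r_0=t_0$ otherwise.

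Suppose not. Fix $u_0\in U$, and note that $b_r=\hat f(\cdot,u_0)$ outside $O$ for all $r$. If $s_0=t_0$, then $\nu_{t_0}$ is a stationary solution of the continuity equation for $\hat f(\cdot,u_0)$. If $s_0<t_0$, the periodic extension of $\nu|_{[s_0,t_0]}$ solves that equation. In either case we obtain a curve on $[0,T]$ that gives no mass to $O$ at almost every time. It therefore also solves the continuity equation for $b$, and by uniqueness it equals $\nu$. But $\{r:\nu_r(O)>0\}$ is nonempty and relatively open, a contradiction.

\textbf{Step 2: a perturbation with three parameters.}
Fix $(s_0,t_0)\in Z$ and $r_0$ as in Step~1. Since $\nu_{r_0}$ is atomless, there are distinct points $x_1,x_2,x_3\in O\cap\spt\nu_{r_0}$. Choose $u_j\in U$ with $e_j=\hat f(x_j,u_j)-b_{r_0}(x_j)\ne0$. Choose $g_j\in C_c^\infty(\R^n)$ with disjoint supports and $\nabla g_j=e_j$ near $x_j$. Take Lipschitz cut-offs $\chi_j$ with values in $[0,1]$ and $\chi_j(x_j)=1$, supported where $\nabla g_j=e_j$ and so close to $x_j$ that
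\[
c_j=\int\chi_j\,\nabla g_j\cdot\big(\hat f(x,u_j)-b_{r_0}(x)\big)\dd\nu_{r_0}>0 .
\]
Put $c=\min_jc_j$ and $D=\operatorname{diag}(c_1,c_2,c_3)$. For $h>0$, let $\psi$ be a Lipschitz cut-off in time with values in $[0,1]$, equal to $1$ for $|r-r_0|\le h/2$ and to $0$ for $|r-r_0|\ge h$.

Consider any family of Lipschitz feedbacks $\kappa^\xi$, $\xi\in[0,a]^3$, such that
\begin{equation}\label{eq:family}
\kappa^\xi-\kappa^{\xi'}=\psi\sum_j(\xi_j-\xi'_j)\,\chi_j\,(\delta_{u_j}-\kappa).
\end{equation}
Assume that all its members are within $h$ of $\kappa$ and have Lipschitz constant in $x$ at most $\lip(\kappa)+1$. Denote their velocity fields and trajectories by $b^\xi$ and $\nu^\xi$. By~\eqref{eq:stab},
\[
W(\nu^\xi_r,\nu^{\xi'}_r)\le Ch|\xi-\xi'|,\qquad W(\nu_r^{\xi'},\nu_{r_0})\le Ch\qquad\text{for }|r-r_0|\le h,
\]
with $C$ independent of $h$ and of the family. Put $m_j(r,\xi)=\int\nabla g_j\cdot b^\xi_r\dd\nu^\xi_r$. Since the $g_j$ have disjoint supports,
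\begin{align*}
m_j(r,\xi)-m_j(r,\xi')={}&\int\nabla g_j\cdot b^\xi_r\dd(\nu^\xi_r-\nu^{\xi'}_r)\\
&+\psi(r)(\xi_j-\xi_j')\int\chi_j\nabla g_j\cdot\big(\hat f(x,u_j)-b_r\big)\dd\nu^{\xi'}_r .
\end{align*}
The first term is $O(h|\xi-\xi'|)$, and the last integral is $c_j+O(h)$. We fix $h$ so small that, for every such family,
\begin{equation}\label{eq:transv}
\big|m(r,\xi)-m(r,\xi')-\psi(r)D(\xi-\xi')\big|\le\frac c4|\xi-\xi'|\qquad\text{for }|r-r_0|\le h .
\end{equation}
If $s_0<t_0$, we also require $s_0<r_0-h$ and $r_0+h<t_0$.

\textbf{Step 3: almost every parameter is good near $(s_0,t_0)$.}
We find a compact neighborhood $\mathcal N$ of $(s_0,t_0)$ in $\{0\le s\le t\le T\}$, independent of the family, with the following property. If $(s,t)\in\mathcal N$ is degenerate for $\kappa^\xi$ and $(s',t')\in\mathcal N$ is degenerate for $\kappa^{\xi'}$, then
\begin{equation}\label{eq:bad}
|\xi-\xi'|\le C'\big(|s-s'|+|t-t'|\big).
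\end{equation}
The constant $C'$ may depend on the family.

If $s_0=t_0$, let $\mathcal N$ consist of the pairs with $|s-r_0|\le h/2$ and $|t-r_0|\le h/2$. Let $\bar m(s,t,\xi)$ be the mean of $m(\cdot,\xi)$ over $[s,t]$, or its value if $s=t$. It vanishes at degenerate pairs and is Lipschitz in $(s,t)$, uniformly in $\xi$. By~\eqref{eq:transv},
\[
|\bar m(s,t,\xi)-\bar m(s,t,\xi')|\ge\tfrac34c\,|\xi-\xi'| ,
\]
and~\eqref{eq:bad} follows.

If $s_0<t_0$, let $\mathcal N$ consist of the pairs with $s\le r_0-h$ and $t\ge r_0+h$. Up to time $r_0-h$, the trajectory does not depend on $\xi$. Integrating~\eqref{eq:transv} over $[r_0-h,r_0+h]$ gives
\[
\Big|\Big(\int g_j\dd\big(\nu^\xi_{r_0+h}-\nu^{\xi'}_{r_0+h}\big)\Big)_{j=1}^3\Big|\ge\frac{ch}2|\xi-\xi'| .
\]
After time $r_0+h$, the flow is bi-Lipschitz and independent of $\xi$. Hence $|\xi-\xi'|\le C''W(\nu^\xi_t,\nu^{\xi'}_t)$. By degeneracy,
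\[
W(\nu^\xi_t,\nu^{\xi'}_t)\le W(\nu^\xi_s,\nu^{\xi'}_{s'})+W(\nu^{\xi'}_{t'},\nu^{\xi'}_t).
\]
Since $\nu^{\xi'}_{s'}=\nu^\xi_{s'}$ and the trajectories are uniformly Lipschitz in time, \eqref{eq:bad} follows again.

By~\eqref{eq:bad}, the parameters for which $\mathcal N$ contains a degenerate pair form a Lipschitz image of a subset of $\R^2$. They are therefore Lebesgue null in $\R^3$.

\textbf{Step 4: conclusion.}
Cover $Z$ by the relative interiors of finitely many neighborhoods $\mathcal N_1,\dots,\mathcal N_K$. Attach the index $k$ to the corresponding data, and define
\[
\kappa^\Xi=\kappa+\sum_{k=1}^K\psi_k\sum_{j=1}^3\xi_{kj}\,\chi_{kj}\,(\delta_{u_{kj}}-\kappa),\qquad\Xi=(\xi_{kj})\in[0,a]^{3K}.
\]
For small $a$ these are Lipschitz feedbacks. If all blocks of parameters except the $k$-th are frozen, the resulting family satisfies the assumptions of Step~2 for $\mathcal N_k$.

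For each $g$, the function $A$ is jointly continuous in $(s,t,\Xi)$. So the set of $\Xi$ with a degenerate pair in $\mathcal N_k$ is closed, and it is null by Step~3 and Fubini's theorem. By the same continuity and by compactness, no pair outside the interiors of the $\mathcal N_k$ is degenerate when $a$ is small. Thus $\kappa^\Xi$ has no degenerate pair for almost every small $\Xi$.
\end{proof}

\section{Equivalence Along Trajectories}\label{sec:main}

We can now prove the main result, and then show that its assumption on the initial datum is needed.

\begin{theorem}\label{thm:main}
Assume \textup{(H-1)} and \textup{(H-2)}. Let $V$ be a Borel $\mvf$ associated with~\eqref{eq:system}, and let $\mu$ solve $\dot\mu=V[\mu]$ on $[0,T]$ with $\mu_0\in\PP_c(\R^n)$.

For every atomless $\nu_0\in\PP_c(\R^n)$ and every $\varepsilon>0$, there is a Borel, $\WW$-Lipschitz measure control $\tilde u$ such that the Cauchy problem for $\dot\nu=V^{\tilde u}[\nu]$ with datum $\nu_0$ has exactly one solution on $[0,T]$, and
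\begin{align*}
\sup_{t\le T}W(\nu_t,\mu_t)&\le e^{LT}W(\nu_0,\mu_0)+\varepsilon,\\
\int_0^TW\big(V^{\tilde u}[\nu_t],V[\mu_t]\big)\dd t&\le(1+L)Te^{LT}W(\nu_0,\mu_0)+\varepsilon .
\end{align*}
In particular, if $\mu_0$ is atomless, one can take $\nu_0=\mu_0$ and both errors are at most $\varepsilon$.

The same holds for every admissible pair $(\mu,\omega)$, with $f_\#(\mu_t\otimes\omega_t)$ in place of $V[\mu_t]$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:admissible}, it suffices to treat admissible pairs. The map $f$ is $(1+L)$-Lipschitz. So Proposition~\ref{prop:time} gives a Lipschitz feedback $\kappa$ whose trajectory $\nu$ satisfies both estimates with $\varepsilon/2$, and with $f_\#(\nu_t\otimes\kappa_t)$ in place of $V^{\tilde u}[\nu_t]$.

Suppose first that $\nu_t(O)=0$ for all $t$. Then replacing $\kappa$ by a constant $\delta_{u_0}$ changes neither $\nu_t$ nor $f_\#(\nu_t\otimes\kappa_t)$. We make this replacement and put $\theta\equiv0$.

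Otherwise, by Proposition~\ref{prop:clock} and~\eqref{eq:stab}, we may perturb $\kappa$ so that its trajectory satisfies~\eqref{eq:bilip} and the estimates hold with $\varepsilon$. We then define
\[
\theta(\lambda)=\min\Big\{T,\ \min_{0\le t\le T}\big(t+\Lambda W(\lambda,\nu_t)\big)\Big\},\qquad\lambda\in\PP(\R^n),
\]
where $W$ may be infinite. This function is Borel, takes values in $[0,T]$, and is $\Lambda$-Lipschitz on $\PP_c(\R^n)$. By~\eqref{eq:bilip}, $\theta(\nu_t)=t$.

In both cases, put
\[
\tilde u[\lambda]=\lambda\otimes\kappa_{\theta(\lambda)} .
\]
Then $\tilde u[\nu_t]=\nu_t\otimes\kappa_t$, so $\nu$ is a solution and the estimates hold. Lifting an optimal plan between $\lambda$ and $\lambda'$ gives
\[
\WW(\tilde u[\lambda],\tilde u[\lambda'])\le\lip(\kappa)\big(1+\lip(\theta)\big)W(\lambda,\lambda').
\]

Finally, let $\nu'$ be another solution with datum $\nu_0$. By Theorem~\ref{thm:superposition}, it has uniformly bounded supports and is the trajectory of the feedback $(t,x)\mapsto\kappa_{\theta(\nu'_t)}(x)$. Then~\eqref{eq:stab} gives $W(\nu_t,\nu'_t)\le C\int_0^tW(\nu_s,\nu'_s)\dd s$, and hence $\nu'=\nu$.
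\end{proof}

By uniqueness, $\nu$ is also the trajectory given by the semigroup of~\cite[Theorem~5]{GGP}.

\begin{prop}
Consider the system $\dot x=u$ with $U=\bar B(0,1)\subset\R^n$. Let $T>0$, and let $\mu_0\in\PP_c(\R^n)$ have an atom. There are a Borel $\mvf$ associated with the system, a solution $\mu$ from $\mu_0$, and $\varepsilon>0$, such that every $\WW$-continuous measure control has a solution $\nu$ from $\mu_0$ with $W(\nu_T,\mu_T)\ge\varepsilon$.

In particular, the conclusion of Theorem~\ref{thm:main} fails for $\nu_0=\mu_0$.
\end{prop}

\begin{proof}
Let $\xi_0$ have law $\mu_0$, and let $\xi$ be independent of $\xi_0$ and uniform on $U$. Let $\mu_t$ be the law of $\xi_0+t\xi$. Its second moment increases strictly, so the curve is injective. Let $V[\mu_t]$ be the law of $(\xi_0+t\xi,\xi)$, and put $V[\lambda]=\lambda\otimes\delta_0$ off the curve. Then $V$ is Borel and $\mu$ is a solution.

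Let $a$ be the mass of an atom of $\mu_0$, and let $B$ be a closed ball containing all points within distance $T$ of $\spt\mu_0$. The probability measures on $B$ with an atom of mass at least $a$ form a compact set $\mathcal K$. Since $\mu_T$ is atomless, its distance $\varepsilon$ from $\mathcal K$ is positive.

Given a $\WW$-continuous control $\tilde u$, we use the mean velocity scheme of~\cite{CCDP}. Let $\bar v[\lambda](x)$ be the conditional mean velocity of $V^{\tilde u}[\lambda]$ at $x$. With $\tau=T/N$ and $\lambda_0=\mu_0$, put $\lambda_{k+1}=(\id+\tau\bar v[\lambda_k])_\#\lambda_k$. All the $\lambda_k$, $k\le N$, belong to $\mathcal K$, and $W(\lambda_{k+1},\lambda_k)\le\tau$. For each test function $g$,
\[
\int g\dd(\lambda_{k+1}-\lambda_k)=\tau\int\nabla g(x)\cdot v\dd V^{\tilde u}[\lambda_k]+O(\tau^2).
\]
The field $V^{\tilde u}$ is uniformly continuous on $\mathcal K$. By the Ascoli--Arzel\`a theorem, a subsequence of these discrete curves converges to a solution with values in $\mathcal K$.
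\end{proof}

\section{Closure of Trajectories}\label{sec:closure}

The closure theorem~\cite[Theorem~7]{GGP} concerns sequences of controls with a common Lipschitz constant. Without such a bound, we can describe the closure exactly. Let $\mathcal A(\mu_0)$ be the set of curves $\mu$ starting at $\mu_0$ that belong to an admissible pair, with the distance $\sup_{t\le T}W(\mu_t,\nu_t)$.

\begin{corollary}
Let $\mu_0\in\PP_c(\R^n)$ be atomless. Then $\mathcal A(\mu_0)$ is compact, and it is the closure of each of the following sets of curves starting at $\mu_0$:
\begin{enumerate}
\item the solutions of the Borel fields associated with~\eqref{eq:system};
\item the solutions generated by those Borel, $\WW$-Lipschitz measure controls whose Cauchy problem has a unique solution.
\end{enumerate}
Consequently, a continuous functional on $\mathcal A(\mu_0)$ has the same infimum over these three sets.
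\end{corollary}

\begin{proof}
The second set is contained in the first, which is contained in $\mathcal A(\mu_0)$ by Remark~\ref{rem:admissible}. By Theorem~\ref{thm:main}, the second set is dense in $\mathcal A(\mu_0)$.

It remains to prove compactness. Let $(\mu^k,\omega^k)$ be admissible pairs starting at $\mu_0$. The curves $\mu^k$ are uniformly Lipschitz and supported in a common ball. Along a subsequence, $\mu^k\to\mu$ uniformly and the measures $(\mu^k_t\otimes\omega^k_t)\dd t$ converge narrowly. By disintegration, their limit has the form $(\mu_t\otimes\omega_t)\dd t$. Since $\hat f$ is continuous, the continuity equation passes to the limit, and $(\mu,\omega)$ is admissible.
\end{proof}

\appendix
\section*{Appendix}
\section{Wasserstein Distance and Superposition}

We write $\PP(X)$ for the Borel probability measures on $X$, and $\PP_c(X)$ for those with compact support. Given a kernel $\kappa$, we put $\mu\otimes\kappa=\int\delta_x\otimes\kappa(x)\dd\mu(x)$.

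For positive measures of equal finite mass, $W(\alpha,\beta)$ is the least value of $\int d(x,y)\dd\gamma$ over the plans $\gamma$ between $\alpha$ and $\beta$. For compactly supported measures, it is also the supremum of $\int g\dd(\alpha-\beta)$ over $1$-Lipschitz functions $g$. Optimal plans can be chosen measurably in the marginals~\cite[Corollary~5.22]{Villani}.

The distance $W$ is subadditive under sums of measures. Conversely, if $\beta=\sum_i\beta^i$, then multiplying an optimal plan by the densities $\mathrm d\beta^i/\mathrm d\beta$ gives a decomposition
\begin{equation}\label{eq:split}
\alpha=\sum_i\alpha^i,\qquad|\alpha^i|=|\beta^i|,\qquad\sum_iW(\alpha^i,\beta^i)=W(\alpha,\beta).
\end{equation}

Let $Y=U$ or $Y=\R^n$, and let $\alpha,\beta\in\PP_c(\R^n\times Y)$. As in~\cite{Piccoli,GGP}, $\WW(\alpha,\beta)$ is the infimum of $\int d_Y(y,y')\dd\gamma(x,y,x',y')$ over the plans $\gamma$ between $\alpha$ and $\beta$ whose $(x,x')$-marginal is optimal for $W$.

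We use Ambrosio's superposition principle in the following form; see~\cite[Theorem~3.4]{AC}.

\begin{theorem}\label{thm:superposition}
Let $b$ be a Borel vector field on $[0,T]\times\R^n$ with $|b_t(x)|\le C(1+|x|)$. Let $\mu\colon[0,T]\to\PP(\R^n)$ be a narrowly continuous solution of $\partial_t\mu+\dive(b\mu)=0$. Then there is a probability measure $\mathbf P$ on $C([0,T];\R^n)$, concentrated on absolutely continuous solutions of $\dot y=b_t(y)$, such that $y(t)$ has law $\mu_t$ under $\mathbf P$ for every $t$.
\end{theorem}

\end{document}
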